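# The Coding Capacity of Binary Mixture Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary mixture identification, $N$ hidden sequences of length $L$ are sampled and read through a binary symmetric channel. The worst-case error exponent is known to collapse once the flip probability exceeds $1/4$. We ask how far this threshold moves when the sequences are taken from a codebook, with their multiplicities left arbitrary. We show that, for every flip probability up to $3/8$, codebooks of rate approaching one attain the noiseless error exponent up to a factor $1-o(1)$, uniformly in $N$. The value $3/8$ is sharp. Beyond it we determine the largest rate with this property, and the exact exponential loss at every higher rate below one. The resulting capacity is far above Shannon capacity.

## I. Introduction

Recovering a pool of sequences and their frequencies from noisy reads is a basic task in sequencing. Gatmiry and Motahari [1] studied the worst-case error exponent of Maximum Likelihood (ML) identification for a pool of $N$ binary sequences of length $L$, and found a phase transition at flip probability $f=1/4$. Below it, the exponent has order $N^{-2}$. Above it, the exponent can be smaller by a factor exponential in $L$.

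In barcoding and in DNA storage, the permitted sequences are designed in advance. This suggests a question that does not appear to have been studied: how large can a codebook be if *every* pool of its words must be identifiable with the noiseless error exponent? Decoding each read separately works below Shannon capacity. By [1], a constant fraction of the noiseless exponent is available at rate one when $f\le1/4$.

The literature on identifying mixtures [2], [3] and on noisy population recovery [4] does not design the sequences. For Gaussian mixtures with random unknown centers, Shannon capacity marks the point where unlabeled samples cease to be as useful as labeled ones [5]. Codes for noisy frequency-based channels [6], [7] select some of the frequency vectors, whereas we must separate all of them. The closest requirement to ours is that of nonnegative $\ell_1$ weighted superimposed codes [8]. There the signatures are arbitrary probability vectors, and the combinations have bounded sparsity and bounded coefficients.

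We answer the question at every noise level. First, a vanishing loss of rate moves the phase transition from $1/4$ to exactly $3/8$. Second, we give a formula for the largest possible rate $R^*(f)$, which Table I compares with Shannon capacity. Finally, above $R^*(f)$ we find the exact exponential decay of the best worst-case Chernoff Information (CI).

**Table I.** Rates in bits per symbol.

| $f$ | 0.25 | 0.375 | 0.40 | 0.45 | 0.49 |
|---|---|---|---|---|---|
| $R^*(f)$ | 1 | 1 | 0.983 | 0.793 | 0.299 |
| Shannon capacity | 0.189 | 0.046 | 0.029 | 0.0072 | 0.00029 |

Section II formulates the problem, and Section III states the results. Section IV derives them from lemmas that are proved in the Appendix. Section V concludes.

## II. Problem Formulation

We write $\log$ for the binary logarithm and $h$ for the binary entropy function. Fix $0<f<1/2$, and put
$$\rho=1-2f,\qquad \lambda=\log(1/\rho),\qquad \Omega=\{0,1\}^L.$$
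Let $W$ be the matrix with entries $W(y\mid x)$ of the channel that flips each bit independently with probability $f$.

A source $\mathcal X$ is an $N\times L$ binary matrix, considered up to the order of its rows. An observation is a uniformly chosen row passed through $W$, and its law is $P_{\mathcal X}$. The CI is
$$\mathcal C(P,Q)=-\min_{0\le a\le1}\ln\sum_yP(y)^aQ(y)^{1-a}.$$
Suppose that all rows belong to a known codebook $\mathcal B\subseteq\Omega$ with at least two words. As in [1], the worst-case exponent of the ML error probability, as the number of observations grows, is
$$\mathcal C^*(N,\mathcal B)=\min_{\mathcal X_1\ne\mathcal X_2}\mathcal C(P_{\mathcal X_1},P_{\mathcal X_2}),$$
where both sources have $N$ rows from $\mathcal B$.

Let $g$ be the difference of the multiplicity vectors of two distinct sources. It is a nonzero integer vector with zero sum, and the total variation distance between the two laws is $d=\|Wg\|_1/(2N)$. The Bhattacharyya bound gives $\mathcal C\ge-\frac12\ln(1-d^2)\ge d^2/2$. Hence
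$$2N^2\,\mathcal C(P_{\mathcal X_1},P_{\mathcal X_2})\ge\tfrac14\|Wg\|_1^2.\tag{1}$$

Define the *efficiency* of a codebook, and the best efficiency at rate $R$, by
$$\eta(\mathcal B)=\inf_{N\ge1}2N^2\,\mathcal C^*(N,\mathcal B),\qquad \eta^*(R,L)=\max_{|\mathcal B|\ge2^{RL}}\eta(\mathcal B).$$
Without noise, every codebook has efficiency $1$. This follows from (1) and from two words with multiplicities $(n,n+1)$ and $(n+1,n)$, as $n\to\infty$. By data processing, $\eta\le1$ always. In this notation, [1] gives
$$\eta(\Omega)=\begin{cases}\rho^2,&f\le1/4,\\[2pt] \frac14\,2^{-2(\lambda-1)L},&f>1/4.\end{cases}\tag{2}$$

## III. Main Results

**Theorem 1.** Fix $0<R<1$, and let $b\in(0,1/2)$ satisfy $h(b)=R$.

1) If $R>\lambda b$, there is $c>0$ such that, for all large $L$,
$$\eta^*(R,L)\ge1-2^{-cL}.$$

2) If $R\le\lambda b$, then
$$\eta^*(R,L)=2^{-2(\lambda b-R)L+o(L)}.$$

Let $R^*(f)$ be the supremum of the rates for which $\eta^*(R,L)\to1$. The function $h(b)/b$ decreases from $\infty$ to $2$ on $(0,1/2]$, and $\lambda=2$ corresponds to $f=3/8$. We obtain the following.

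**Corollary 2.**

1) If $f\le3/8$, then $R^*(f)=1$.

2) If $f>3/8$, then $R^*(f)=h(b^*)<1$, where $b^*\in(0,1/2)$ is the unique solution of
$$h(b^*)=b^*\log\frac1{1-2f}.$$
At every higher rate, all codebooks have exponentially small efficiency.

As $f\to1/2$ we have $b^*\sim e\rho$, so $R^*(f)\sim e\rho\log(1/\rho)$. Shannon capacity is asymptotic to $\rho^2/(2\ln2)$. Thus the noiseless exponent survives at rates where individual reads cannot be decoded.

There is also a discontinuity at rate one when $f>1/4$. As $R\uparrow1$, the decay exponent in Theorem 1 tends to $(\lambda-2)_+$. For the whole cube, (2) gives $2(\lambda-1)$.

The following heuristic, which the proofs do not use, explains the formula. Signed sums of $K=2^{h(b)L}$ words have enough freedom to cancel the Fourier coefficients of degree below $bL$. About $K$ coefficients of degree near $bL$ remain, each of size $\sqrt K\rho^{bL}$ after the noise. Their Euclidean norm is $K\rho^{bL}$.

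## IV. Proof Ideas

The lower bound must handle all integer vectors on the codebook at once. We first bound the singular values of the channel under any sufficiently spread input distribution. Duality turns this into a family of bounded statistics. We then show that a vector $g$ with small $\|Wg\|_1$ would let a small sample of its support predict many other points of the support. A random codebook does not allow this.

Throughout, $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, and $|v|$ is the Euclidean norm of a vector. Implied constants depend only on parameters that are fixed as $L$ grows.

### A. Definitions

**Definition 3.** Let $R=h(b)$ with $0<b<1/2$. A pair $(\gamma,\kappa)$ with $\gamma\ge1/2$ and $\kappa\ge0$ is *admissible for $R$* if
$$h(\beta)+(\lambda-R/b)\beta\le\gamma h(\beta)+\kappa\qquad(0\le\beta\le b).$$

**Definition 4.** Let $\omega:\Omega\to[0,\infty)$, and write $\omega_i=\omega(i,x')$ for $x'\in\{0,1\}^{L-1}$. The two *reductions* of the first column are
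$$\omega^0(x')=\omega_0+\omega_1,\qquad \omega^1(x')=\frac{4\rho^2\omega_0\omega_1}{\omega_0+\omega_1},$$
with $0/0=0$. Applying reductions $S_1,\dots,S_L$ in turn leaves a number $\omega^S$. For a strictly positive distribution $P$ on $\Omega$, let $M(P,\omega)$ be the matrix with $(y,x)$ entry $W(y\mid x)\sqrt{\omega(x)/P(y)}$.

The reductions are a weighted form of the union and intersection step in compression proofs of the Sauer–Shelah lemma [9]. Removing one column at a time is also the strategy of [1].

### B. Column Reductions

**Lemma 5.** For every set $\mathcal S\subseteq\{0,1\}^L$ of size $j$,
$$\prod_{i\le j}\sigma_i(M(P,\omega))^2\ge\prod_{S\in\mathcal S}\omega^S.$$

In the next two lemmas, $(\gamma,\kappa)$ is admissible for $R$, the number $\theta>0$ is fixed, and $L$ is large.

**Lemma 6.** Let $D\ge1$ be an integer, and let $\pi$ be a distribution with $\max_x\pi(x)\le2^{-(1-R+\theta)L}/D$. For every $P$,
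$$\sigma_D(M(P,\pi))\ge D^{-\gamma}2^{-\kappa L-O(\sqrt L)}.$$

**Lemma 7.** Let $\nu$ be a distribution on $\Omega$, and let $1\le D\le4^L$ be real. Put
$$t=D^{-\gamma}2^{-(\kappa+\theta)L},\qquad t_0=t(\rho/2)^L,\qquad Z=\{x:\nu(x)>2^{-(1-R+2\theta)L}/D\}.$$
There are vectors $\varphi(y)$ with $|\varphi(y)|\le1$ whose means $w_x=\sum_yW(y\mid x)\varphi(y)$ satisfy
$$\nu\{x\notin Z:|w_x|<t\}\le\frac1{10},\qquad \sum_x\nu(x)\frac{\langle w_x,u\rangle^2}{|w_x|^2+t_0^2}\le\frac{|u|^2}{D}\quad\text{for all }u.\tag{3}$$

### C. Proof of Theorem 1

The next two lemmas cover small and large supports. The third gives the converse.

**Lemma 8.** If $g$ is supported on $s$ words with pairwise Hamming distances at least $\delta L$, then
$$\|Wg\|_1\ge\bigl(1-2s(1-\rho^2)^{\delta L/2}\bigr)\|g\|_1.$$

**Lemma 9.** Let $(\gamma,\kappa)$ be admissible for $R$. Fix $\varepsilon>0$ and $0<\delta<1/2$ with $h(\delta)<1-R$. For large $L$, there is a codebook with at least $2^{(R-\varepsilon)L}$ words and minimum distance at least $\delta L$ such that
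$$\|Wg\|_1\ge s^{1-\gamma}2^{-(\kappa+\varepsilon)L}$$
for every integer vector $g$ on the codebook with support size $s\ge2^{\varepsilon L}$.

**Lemma 10.** Fix $0<\beta<1/2$ with $h(\beta)\le\lambda\beta$. For large $L$, every set $A$ of $K=\lceil L^22^{h(\beta)L}\rceil$ words and every $N\ge K$ satisfy
$$2N^2\,\mathcal C^*(N,A)\le O(L^3)\,2^{-2(\lambda\beta-h(\beta))L}.$$

To prove the theorem, take $R'=h(b')$ slightly larger than $R$, and fix $0<\delta<1/2$ with $h(\delta)<1-R'$. Define $\varepsilon_0>0$ by $2^{2\varepsilon_0}(1-\rho^2)^{\delta/2}=1$. A difference $g$ of distinct sources has $\|g\|_1\ge2$. So in any codebook of minimum distance at least $\delta L$, Lemma 8 gives
$$\|Wg\|_1\ge2(1-2^{1-\varepsilon_0L})\qquad\text{if }s\le2^{\varepsilon_0L}.\tag{4}$$

*Case 1: $R>\lambda b$.* Choose $R'$ so that $\Delta=R'/b'-\lambda>0$. Choose $c_0>0$ with $h(\beta)\le\varepsilon_0/2+c_0\beta$ on $[0,1/2]$, and put $\zeta=\min(1/2,\Delta/c_0)$. Then
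$$h(\beta)-\Delta\beta\le(1-\zeta)h(\beta)+\zeta\varepsilon_0/2,$$
so $(1-\zeta,\zeta\varepsilon_0/2)$ is admissible for $R'$.

Apply Lemma 9 at rate $R'$ with $\varepsilon<\min(R'-R,\zeta\varepsilon_0/2)$. For $s\ge2^{\varepsilon_0L}$ it gives $\|Wg\|_1\ge2^{(\zeta\varepsilon_0/2-\varepsilon)L}\ge2$. Together with (1) and (4), this proves part 1.

*Case 2: $R\le\lambda b$.* Put $\gamma=\lambda b'/R'\ge1$. Concavity gives $\beta R'/b'\le h(\beta)$ on $[0,b']$, so $(\gamma,0)$ is admissible for $R'$.

Apply Lemma 9 at rate $R'$ with $\varepsilon<\min(R'-R,\varepsilon_0)$, and keep exactly $\lceil2^{RL}\rceil$ of the words. With (4), every difference of distinct sources satisfies
$$\|Wg\|_1\ge2^{((1-\gamma)R-\varepsilon)L-O(1)}.$$
Using (1) and letting $R'\downarrow R$ proves the lower bound in part 2.

If $R=\lambda b$, the upper bound follows from $\eta\le1$. If $R<\lambda b$, apply Lemma 10 to a subset of the codebook, with $\beta<b$ close to $b$, and let $\beta\uparrow b$. In this case the upper bound holds for each individual $N\ge2^{RL}$. ∎

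## V. Conclusion

We have determined the largest rate at which all mixtures of codewords keep the noiseless worst-case error exponent, together with the exponential loss above that rate. A vanishing fraction of redundancy removes the transition at $1/4$, but cannot remove the one at $3/8$. Our codebooks are random, and explicit constructions with efficient identification remain open. So does the corresponding capacity of a general memoryless channel.

## Appendix

**Proof of Lemma 5.** We use induction on $L$, the case $L=0$ being an identity. Write $P_i=P(i,y')$ and $P'=P_0+P_1$. Change basis in each pair of columns $(0,x'),(1,x')$ and in each pair of rows $(0,y'),(1,y')$, using the orthogonal matrices
$$\frac1{\sqrt{\omega_0+\omega_1}}\begin{pmatrix}\sqrt{\omega_0}&\sqrt{\omega_1}\\ \sqrt{\omega_1}&-\sqrt{\omega_0}\end{pmatrix},\qquad \frac1{\sqrt{P'}}\begin{pmatrix}\sqrt{P_0}&\sqrt{P_1}\\ \sqrt{P_1}&-\sqrt{P_0}\end{pmatrix}.$$
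Pairs of zero columns are left unchanged. Direct calculation turns $M(P,\omega)$ into
$$\begin{pmatrix}M(P',\omega^0)&0\\ *&\Lambda M(P',\omega^1)\end{pmatrix},$$
where $\Lambda$ is diagonal with entries $\frac12(\sqrt{P_0/P_1}+\sqrt{P_1/P_0})\ge1$. Multiplication by $\Lambda$ does not decrease singular values.

Suppose that $j_i$ strings of $\mathcal S$ begin with $i$. Compress to the top $j_0$ and $j_1$ singular directions of the two diagonal blocks. The resulting $j\times j$ matrix is block triangular. Its squared determinant is at least $\prod_{S\in\mathcal S}\omega^S$ by induction, and at most $\prod_{i\le j}\sigma_i(M(P,\omega))^2$. ∎

**Lemma 11.** Let $R=h(b)$ with $0<b<1/2$. Let $0\le\beta\le p\le1/2$, where either $\beta=0$ or $h(\beta)=h(p)-1+R$. With $p'=(p-\beta)/(1-2\beta)$,
$$h(p)-(1-2\beta)h(p')-2\beta\le2h(\beta)-2\beta R/b.$$

*Proof.* Assume $\beta>0$, as otherwise both sides vanish. Recall that
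$$1-h\Bigl(\frac{1-m}2\Bigr)=\sum_{n\ge1}c_nm^{2n},\qquad c_n=\frac1{2n(2n-1)\ln2},\qquad \sum_nc_n=1.$$
Since $1-2p=(1-2\beta)(1-2p')$, Chebyshev's sum inequality gives $1-h(p)\ge(1-h(\beta))(1-h(p'))$. Put $a=(1-h(p))/(1-h(\beta))$. The left side of the lemma equals $(1-2\beta)(1-h(p'))-(1-h(p))$, so it is at most
$$a\,(h(\beta)-2\beta).\tag{5}$$

We claim that $\Theta(v)=(h(v)/v-2)/\sqrt{1-h(v)}$ decreases on $(0,1/2)$. Put $m=1-2v$, $d(m)=\sum_nc_nm^{2n-2}$ and $T_n=\sum_{k\ge n}c_k$. The series above gives
$$\Theta(v)=2\sqrt{d(m)}\cdot\frac{\sum_nT_nm^{2n-2}+m\sum_nT_{n+1}m^{2n-2}}{d(m)}.$$
Each ratio $c_{n+k}/c_n$ is nondecreasing in $n$, and hence so are $T_n/c_n$ and $T_{n+1}/c_n$. Their means under weights proportional to $c_nm^{2n-2}$ therefore increase with $m$. So does $d(m)$, which proves the claim.

Now $\beta\le b$ and $(1-R)/(1-h(\beta))=1-a$. Thus
$$R/b-2\le(h(\beta)/\beta-2)\sqrt{1-a}\le(h(\beta)/\beta-2)(1-a/2).$$
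Multiplying by $2\beta$ shows that (5) is at most $2h(\beta)-2\beta R/b$. ∎

**Proof of Lemma 6.** We choose the reductions at random. Draw $X\sim\pi$, and generate $S_1,\dots,S_L$ in order. Put
$$C_i=(S_{<i},X_{>i}),\qquad U_i=(S_{\le i},X_{>i}),$$
so that $U_0=X$ and $U_L=S$. We write $\Pr(S_{<i})$, and similar expressions, for the probability of the realized value.

Let $p_i\le1/2$ be the smaller conditional probability of $X_i$ given $C_i$. If $\Pr(S_{<i})\le1/(L^2D)$, put $\beta_i=0$. Otherwise define $\beta_i\in[0,1/2]$ by
$$h(\beta_i)=\max\{0,\ h(p_i)-1+R\}.\tag{6}$$
In both cases $\beta_i\le\min(p_i,b)$. Using fresh randomness, set $S_i=1$ with probability $\beta_i$.

Each possible value of $S$ is determined by its longest proper prefix of probability greater than $1/(L^2D)$, together with the next bit. Therefore
$$H(S)\le\log(2L^3D).\tag{7}$$

*Most values of $S$ have small probability.* Let $A_i=-\log\Pr(S_i\mid C_i)$ and $B_i=-\log\Pr(X_i\mid C_i)$. Comparing $\Pr(U_i)$ with $\Pr(U_{i-1})$ gives
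$$-\log\Pr(S)=-\log\pi(X)+\sum_i(A_i-B_i).\tag{8}$$
The terms $A_i-h(\beta_i)$ are martingale differences. The terms $B_i-h(p_i)$ are reverse martingale differences for the fields generated by $(S,X_{\ge i})$, because $S_{\ge i}$ is independent of $X_i$ given $C_i$. All these terms have bounded variance, so both sums have variance $O(L)$.

If $\Pr(S)>1/(L^2D)$, then (6) was used at every step, and $h(p_i)-h(\beta_i)\le1-R$ for all $i$. By (8) and the hypothesis on $\pi$, the two martingale sums then differ by at least $\theta L-2\log L$. Chebyshev's inequality shows that
$$\Pr(S)\le1/(L^2D)\quad\text{with probability }1-O(1/L).\tag{9}$$

*The reduced weights are large.* Let $\omega(U_i)=\pi^{S_{\le i}}(X_{>i})$ be the weight after $i$ reductions. It is positive almost surely, by induction, since $S_i=1$ requires $p_i>0$.

Condition on $C_i$, and let $\omega_0,\omega_1$ be the two weights being combined. With $p'$ as in Lemma 11, and $0\log0=0$, we have
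$$\log(\omega_0+\omega_1)\ge(1-p')\log\omega_0+p'\log\omega_1+h(p'),$$
where we label the less likely value of $X_i$ by $1$. Dropping the index $i$ from $p$ and $\beta$, we obtain
$$\begin{aligned}\mathbb E[\log\omega(U_i)\mid C_i]&=(1-2\beta)\log(\omega_0+\omega_1)+\beta\log(4\rho^2\omega_0\omega_1)\\&\ge\mathbb E[\log\omega(U_{i-1})\mid C_i]+(1-2\beta)h(p')+2\beta-2\lambda\beta.\end{aligned}$$
Taking expectations in (8) gives $H(X)=H(S)+\sum_i\mathbb E[h(p_i)-h(\beta_i)]$. Sum the last display over $i$, and apply Lemma 11 and then admissibility:
$$\begin{aligned}-\mathbb E\log\pi^S&\le H(S)+\sum_i\mathbb E\bigl[h(\beta_i)+2(\lambda-R/b)\beta_i\bigr]\\&\le H(S)+(2\gamma-1)\sum_i\mathbb Eh(\beta_i)+2\kappa L\\&\le2\gamma H(S)+2\kappa L.\end{aligned}$$
The last step uses $\mathbb Eh(\beta_i)=H(S_i\mid C_i)\le H(S_i\mid S_{<i})$. By (7), the bound is at most $\ell=2\gamma\log(2L^3D)+2\kappa L=O(L)$.

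Reductions do not increase total weight, so $\pi^S\le1$. By Markov's inequality, $\pi^S\ge\tau:=2^{-(1+L^{-1/2})\ell}$ with probability at least $L^{-1/2}/2$. With probability at least $1/L$, the event in (9) holds as well. Hence at least $LD$ strings $S$ satisfy $\pi^S\ge\tau$.

*Conclusion.* Replacing $P$ by its average with the uniform distribution increases singular values by at most a factor $\sqrt2$. So we may assume $P\ge2^{-L-1}$, which gives $\sigma_1^2\le2^{L+1}$. Lemma 5 yields
$$\tau^{LD}\le2^{(L+1)D}\sigma_D^{2(L-1)D}.$$
Thus $\sigma_D^2\ge\tau2^{-O(1)}$, as required. ∎

**Proof of Lemma 7.** If $\nu(\Omega\setminus Z)<1/10$, take $\varphi=0$. Otherwise put
$$D_1=\lfloor D\ln(1+t_0^{-2})\rfloor=O(LD),\qquad B=W\operatorname{diag}(\nu)^{1/2}.$$
Consider all sets $A\subseteq\Omega\setminus Z$ with $\nu(A)\ge1/10$, and all subspaces $V\subseteq\mathbb R^A$ of dimension at most $D_1$. Let $Q_{A,V}$ be the matrix of the quadratic form $v\mapsto\operatorname{dist}(v|_A,V)^2$ on $\mathbb R^\Omega$.

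*A bound for convex combinations.* Let $Q=\mathbb EQ_{A,V}$ be any convex combination of these matrices. The set $A^*=\{x:\Pr(x\in A)\ge1/20\}$ avoids $Z$ and has $\nu(A^*)\ge1/20$.

Deleting the coordinates outside $A^*$ decreases each distance. So $Q$ dominates a positive semidefinite form on $\mathbb R^{A^*}$ that is at least $I/20-\bar\Pi$, where $\bar\Pi$ is an average of projections of rank at most $D_1$. At most $40D_1$ eigenvalues of $\bar\Pi$ exceed $1/40$. Hence $Q\succeq\Pi/40$, where $\Pi$ projects onto a subspace of $\mathbb R^{A^*}$ of codimension at most $40D_1$.

For large $L$, Lemma 6 applies to $\pi=\nu(\cdot\mid A^*)$ with index $40D_1+1$. For every positive distribution $P$, viewed as a diagonal matrix, it gives
$$\|P^{-1/2}BQ^{1/2}\|^2\ge\tfrac1{800}\,\sigma_{40D_1+1}(M(P,\pi))^2\ge2t^2.$$
By semidefinite programming duality,
$$\max_{G\succeq0,\ G_{yy}\le1}\operatorname{tr}(GBQB^{\mathsf T})=\inf_P\|P^{-1/2}BQ^{1/2}\|^2\ge2t^2.$$
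The minimax theorem now provides a single feasible $G$ with $\operatorname{tr}(GBQ_{A,V}B^{\mathsf T})\ge2t^2$ for all $(A,V)$. Write $G=\Phi^{\mathsf T}\Phi$, and let $w^0_x$ be the columns of $\Phi W$. The columns of $\Phi$ have norm at most one.

*Projection.* For every subspace $H$ of dimension at most $D_1$, the set
$$A=\{x\notin Z:\operatorname{dist}(w^0_x,H)<t\}$$
has $\nu(A)<1/10$. Indeed, the columns of $\Phi B$ indexed by $A$ are within Frobenius distance $t$ of a matrix of rank at most $D_1$. If $\nu(A)\ge1/10$, the row space $V$ of that matrix would contradict the choice of $G$.

Choose $H$ to minimize
$$\sum_x\nu(x)\ln\bigl(\operatorname{dist}(w_x^0,H)^2+t_0^2\bigr)+\frac{\dim H}{D}.$$
Comparison with $H=0$ gives $\dim H\le D_1$. Let $\varphi(y)$ be the columns of $\Phi$ projected onto $H^\perp$. The first part of (3) follows.

For a unit vector $u\perp H$, comparison with $H+\mathbb Ru$ gives
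$$-\sum_x\nu(x)\ln\Bigl(1-\frac{\langle w_x,u\rangle^2}{|w_x|^2+t_0^2}\Bigr)\le\frac1D.$$
Since every $w_x$ lies in $H^\perp$, this proves the second part. ∎

**Proof of Lemma 8.** Let $\hat x(y)$ be a nearest word to $y$ in the support of $g$. By the Bhattacharyya and union bounds, each word of the support is decoded wrongly with probability at most $s(1-\rho^2)^{\delta L/2}$. Pair $Wg$ with the function $y\mapsto\operatorname{sign}g_{\hat x(y)}$. ∎

**Proof of Lemma 9.** The argument uses the container idea of [10], multiplicative updates as in [11], and Maurey's sampling method [12]. Fix a sufficiently small $\theta>0$, and put
$$F=2^{\theta L},\qquad q=1/F,\qquad k=\lceil(2\theta L+1)/\delta\rceil,\qquad n=\lceil16LF^4\rceil.$$

*Step 1: Nearly orthogonal labels.* Draw $k$ independent uniform indices from $\{1,\dots,2L\}$. Let $\chi(x)$ be the product of $(-1)^{x_i}$ over the drawn indices $i\le L$. If $x$ has weight $d\ge\delta L$, then
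$$0\le\mathbb E\chi(x)=(1-d/L)^k\le F^{-2}/2.$$
By Hoeffding's inequality and a union bound, there are such characters $\chi_1,\dots,\chi_n$ for which the unit vectors $z_x=n^{-1/2}(\chi_j(x))_{j\le n}$ satisfy
$$|\langle z_x,z_{x'}\rangle|\le F^{-2}\quad\text{whenever }x,x'\text{ have distance at least }\delta L.\tag{10}$$
The inverse of the one-bit channel matrix has $\ell_1$ operator norm $1/\rho$. Each $\chi_j$ involves at most $k$ bits, so
$$\|W(\chi_jg)\|_1\le\rho^{-k}\|Wg\|_1.\tag{11}$$

*Step 2: Models.* Fix an integer $s\in[2^{\varepsilon L},2^L]$, and put $D=sF^4$. For each distribution $\nu$, fix $\varphi,w_x,Z$ as in Lemma 7. Put
$$r_x=(|w_x|^2+t_0^2)^{1/2},\qquad \tilde w_x=w_x\otimes z_x.$$
The *dictionary* of $\nu$ consists of the vectors $\tilde w_x$ and $\varphi(y)\otimes e_j$, where $e_1,\dots,e_n$ is the standard basis. A *test of size $m\ge1$* is a set
$$T(u)=\{x:|\langle\tilde w_x,u\rangle|>r_x\},$$
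where $u$ lies in the span of at most $m$ dictionary vectors. Writing $u=\sum_ju_j\otimes e_j$, we have $\langle\tilde w_x,u\rangle^2\le\sum_j\langle w_x,u_j\rangle^2$. Thus (3) gives
$$\nu(T(u))\le|u|^2/D.\tag{12}$$
We also count $T_0=\{x\notin Z:|w_x|<t\}$ as a test of size one.

There are $2^{O(Lm)}$ tests of size $m$. Indeed, the dictionary has $2^{O(L)}$ elements, and $2^{L+1}$ affine hyperplanes cut $\mathbb R^m$ into $2^{O(Lm)}$ faces.

An *update* of $\nu$ doubles its mass on one of its tests and renormalizes. A *model* is a distribution obtained from the uniform one by updates whose sizes sum to at most $s/L^2$. There are $2^{O(s/L)}$ models.

Every set $A$ of size $s$ has a model $\nu$ such that
$$|A\cap T|<2s\,\nu(T)+L^3m\quad\text{for every test }T\text{ of size }m.\tag{13}$$
To see this, start from the uniform distribution and update whenever (13) fails. Each update increases $\sum_{x\in A}\log\nu(x)$ by $|A\cap T|-s\log(1+\nu(T))\ge L^3m$. This sum starts at $-sL$ and is never positive. So the process stops, with total size at most $s/L^2$.

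*Step 3: The codebook.* Select each word independently with probability $2^{-(1-R+7\theta)L}$. The set $Z$ of a model has at most $s2^{(1-R+6\theta)L}$ elements. It therefore contains $s/4$ or more selected words with probability at most $(4e/F)^{s/4}\le2^{-s}$. With probability $1-o(1)$, this happens for no $s$ and no model.

The expected number of selected pairs at distance below $\delta L$ is $o(2^{(R-7\theta)L})$, since $h(\delta)<1-R$. Delete one word from each such pair. For $7\theta<\min(\varepsilon,R)$, we obtain a codebook with the required size and distance.

*Step 4: Many terms of comparable size.* Suppose that $g$ violates the lemma, and let $A$ be its support, of size $s$. We have $st=s^{1-\gamma}2^{-(\kappa+\theta+4\gamma\theta)L}$. For $\theta$ small enough in terms of $\varepsilon,\gamma,\delta,\rho$, it follows that
$$\sqrt n\,\rho^{-k}\|Wg\|_1\le qst.\tag{14}$$
Also $|g_x|\le\rho^{-L}\|Wg\|_1\le(2/\rho)^L$.

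Take a model satisfying (13). Then $|A\cap Z|<s/4$, and $|A\cap T_0|<s/5+L^3\le s/4$. Put $v_x=g_x\tilde w_x$, and order the norms of these $s$ vectors as $a_1\ge\dots\ge a_s$. Since $|g_x|\ge1$ on $A$,
$$(2/\rho)^L\ge a_1\ge a_{\lfloor s/2\rfloor}\ge t=2^{-O(L)}.$$

Let $s_i=\lfloor s/(2L^{4i})\rfloor$. There is an $i\ge0$, bounded independently of $L$, with $a_{s_{i+1}}\le Fa_{s_i}$. Put $a=a_{s_i}\ge t$. Let $E$ consist of the first $s_{i+1}$ points, and let $B$ consist of the next $s_i-s_{i+1}\ge s_i/2$ points.

Then $|v_x|\le Fa$ on $A\setminus E$, and $|v_x|\ge a$ on $B$. On $B$ we also have $|w_x|\ge t/|g_x|\ge t_0$, and hence $r_x\le2|w_x|$.

*Step 5: A sample predicts too many points.* We have
$$\sum_{x\in A}v_x=n^{-1/2}\sum_{j,y}(W(\chi_jg))(y)\ \varphi(y)\otimes e_j.$$
By (11) and (14), the absolute values of the coefficients sum to at most $qst$. Splitting terms, we can therefore write
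$$-q\sum_{x\in A}v_x=\sum_{\alpha\in J}p_\alpha v_\alpha,\qquad 0<p_\alpha\le1,\qquad\sum_{\alpha\in J}p_\alpha\le qs,$$
where $J$ is a new finite index set and each $v_\alpha$ has the form $\pm qt\,\varphi(y)\otimes e_j$.

Put $p_x=q$ for $x\in A\setminus E$. Take independent Bernoulli variables $\xi_\alpha$ with means $p_\alpha$, for $\alpha\in J\cup(A\setminus E)$, and set
$$u=\sum_\alpha(\xi_\alpha-p_\alpha)v_\alpha=\sum_\alpha\xi_\alpha v_\alpha+q\sum_{x\in E}v_x.$$
This vector lies in the span of $|E|+\sum_\alpha\xi_\alpha$ dictionary vectors. Moreover,
$$\mathbb E\sum_\alpha\xi_\alpha\le2qs,\qquad \mathbb E|u|^2\le2qsF^2a^2.\tag{15}$$

Fix $x\in B$, and put $m_0=q|v_x|^2$. For every $\alpha\ne x$ we have $|\langle v_x,v_\alpha\rangle|\le m_0$. This follows from (10) when $\alpha\in A\setminus E$, and from $|v_\alpha|\le qt$ when $\alpha\in J$.

Given $\xi_x=0$, the variable $Y=\langle v_x,u\rangle$ equals $-m_0$ plus a sum of independent centered terms bounded by $m_0$. If $\sigma^2$ is its conditional variance, then conditionally
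$$\mathbb EY^4\le8(m_0^4+3\sigma^4+m_0^2\sigma^2)\le24(\mathbb EY^2)^2.$$
The Paley–Zygmund inequality gives, unconditionally,
$$\Pr(|Y|>m_0/2)\ge(1-q)\,\frac3{128}\ge\frac1{50}.$$
So with probability at least $1/100$, this event holds for at least $|B|/100$ points of $B$. By (15) and Markov's inequality, some such outcome also satisfies
$$\sum_\alpha\xi_\alpha\le1000qs,\qquad |u|^2\le1000qsF^2a^2.$$

Each of those points has $|\langle\tilde w_x,u\rangle|>q|v_x||w_x|/2\ge qar_x/4$. It therefore belongs to $T=T(4u/(qa))$. By (12), $\nu(T)\le16000/F$. Now (13) gives
$$\frac{s_i}{200}<\frac{32000s}F+L^3\Bigl(s_{i+1}+\frac{1000s}F\Bigr).$$
The right side is $o(s_i)$, because $s_{i+1}=O(s_i/L^4)$ and $s/s_i$ is polynomial in $L$. This is a contradiction. ∎

For the converse, identify $\Omega$ with $\{\pm1\}^L$, and let $\mathbb E_y$ denote the uniform average. Given a set $A$, put
$$k_z(x,y)=\prod_i(1+zx_iy_i),\qquad p_z(y)=\frac1{|A|}\sum_{x\in A}k_z(x,y).$$
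Thus $W(y\mid x)=2^{-L}k_\rho(x,y)$. The output density $p_\rho$ of an arbitrary codebook can be very small in places. The next lemma controls this.

**Lemma 12.** There are a constant $C=C(\rho)$ and a subset $A'\subseteq A$ with $|A'|\ge|A|/2$ such that
$$\mathbb E_y\bigl[k_u(x,y)\,p_\rho(y)^{-\alpha}\bigr]\le(CL)^\alpha$$
for all $x\in A'$, $\rho\le u<1$ and $0\le\alpha\le u/\rho$.

*Proof.* Put $J_a(x)=\mathbb E_y[k_a(x,y)/p_a(y)]$, whose average over $A$ is one. For at least half of the points $x\in A$, the sum of $J_a(x)$ over $a=j\sqrt\rho/L$, $1\le j\le L$, is at most $2L$. Let $A'$ be this set. On $[0,\sqrt\rho]$, the function $a\mapsto\ln J_a(x)$ is $O(L)$-Lipschitz. Hence $J_a(x)\le CL$ throughout that interval for $x\in A'$.

Let $T_c$ be the memoryless channel with flip probability $(1-c)/2$. We use the strong data processing inequality [14], [15]: for every product distribution $Q_0$ and every distribution $Q$,
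$$\mathrm{KL}(QT_c\,\|\,Q_0T_c)\le c^2\,\mathrm{KL}(Q\,\|\,Q_0).$$
By the variational formula for relative entropy, it implies that every function $\psi$ satisfies
$$\mathbb E_{Q_0}\exp(c^{-2}T_c\psi)\le\bigl(\mathbb E_{Q_0T_c}e^\psi\bigr)^{1/c^2}.$$

Take $c=\sqrt{\rho/u}$, $a=\sqrt{\rho u}$ and $\psi=-\ln p_a$. Let $Q_0$ have density $k_u(x,\cdot)$, so that $Q_0T_c$ has density $k_a(x,\cdot)$. Since $p_\rho=T_cp_a$, Jensen's inequality gives $-\ln p_\rho\le T_c\psi$. Therefore
$$\mathbb E_{Q_0}\,p_\rho^{-u/\rho}\le J_a(x)^{u/\rho}\le(CL)^{u/\rho}.$$
Smaller exponents follow from Jensen's inequality. ∎

**Proof of Lemma 10.** Concavity gives $-(1-\beta)\log(1-\beta)\ge\beta$ on $[0,1/2]$. So the hypothesis $h(\beta)\le\lambda\beta$ implies $\rho\le\beta/2$. Put
$$r=\sqrt{\frac\beta{1-\beta}},\qquad u_0=\frac{2r}{1+r^2},\qquad u(z)=\frac{2\operatorname{Re}z}{1+r^2}.$$
Then $\rho<r<1$ and $4\rho\le u_0<1$. On the circle $|z|=r$ we have $|u(z)|\le u_0$ and
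$$|k_z|^2=(1+r^2)^Lk_{u(z)}.\tag{16}$$
Take $A'$ from Lemma 12, and let $p'_u$ be the average of $k_u(x,\cdot)$ over $A'$.

*Step 1: A geometric mean of output densities.* Let $z$ be distributed by harmonic measure on $|z|=r$, seen from the point $\rho$, and put $u=u(z)$. Since $\mathbb Ez=\rho$ and $\mathbb Ez^2=\rho^2$, we have $\mathbb Eu\ge\rho$ and $\mathbb Eu^2\ge u_0^2/2$. On $[-u_0,u_0]$,
$$u\,\mathbf 1_{u\ge\rho}\ge\frac{(u+u_0)(u-\rho)}{2(u_0-\rho)}.$$
Consequently, using $u_0\ge4\rho$,
$$\mathbb E[u\,\mathbf 1_{u\ge\rho}]\ge\frac{u_0^2/2-\rho^2}{2(u_0-\rho)}\ge\rho.$$
Thus $\alpha(u)=u\mathbf 1_{u\ge\rho}/\mathbb E[u\mathbf 1_{u\ge\rho}]$ has mean one, vanishes for $u<\rho$, and is at most $u/\rho$ otherwise.

Let $G(y)=\exp\mathbb E_u\ln p'_u(y)$. The generalized Hölder inequality, Lemma 12 and $\mathbb E_yp'_u=1$ give
$$\mathbb E_y\frac G{p_\rho}\le\exp\mathbb E_u\ln\mathbb E_y\bigl[p'_u\,p_\rho^{-\alpha(u)}\bigr]\le CL.\tag{17}$$

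*Step 2: Low-rank approximation.* For each $y$, the function $p'_{u(z)}(y)$ is a positive even trigonometric polynomial on $|z|=r$. By the Fejér–Riesz theorem, it equals $|c_y(z)|^2$ for a real polynomial $c_y$ without zeros in $|z|\le r$. Since $\ln|c_y|$ is harmonic there, $c_y(\rho)^2=G(y)$.

Let $d=\lfloor\beta L\rfloor$, and define
$$e(x,y)=\frac{c_y(\rho)}{2\pi i}\oint_{|z|=r}\Bigl(\frac\rho z\Bigr)^{d+1}\frac{k_z(x,y)}{c_y(z)}\,\frac{dz}{z-\rho}.$$
This is $c_y(\rho)$ times the remainder at $\rho$ of the degree-$d$ Taylor expansion of $k_z/c_y(z)$ about $0$. Hence $k_\rho(x,y)-e(x,y)$ is a real polynomial of degree at most $d$ in $x$. By (16) and Minkowski's inequality,
$$\frac1{|A'|}\sum_{x\in A'}e(x,y)^2\le O(1)\,(\rho/r)^{2\beta L}(1+r^2)^LG(y)=O(1)\,\rho^{2\beta L}2^{h(\beta)L}G(y).$$

Work in $L^2$ of the uniform measure, with
$$v_x=k_\rho(x,\cdot)/\sqrt{p_\rho},\qquad e_x=e(x,\cdot)/\sqrt{p_\rho}.$$
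The vectors $v_x-e_x$ span a space of dimension at most $\sum_{j\le d}\binom Lj\le2^{h(\beta)L}$. Since $k_\rho(x,\cdot)\le Kp_\rho$, we have $\|v_x\|^2\le K$. By (17),
$$\sum_{x\in A'}\|e_x\|^2\le\tau:=C'L^3\,2^{-2(\lambda\beta-h(\beta))L}$$
for a constant $C'$.

*Step 3: Pigeonhole.* We combine a second-moment bound with packing, as in [13]. At least half of the sign vectors $\xi\in\{\pm1\}^{A'}$ satisfy $\|\sum\xi_xe_x\|^2\le2\tau$. This gives at least $2^{K/2-1}$ vectors.

Their sums $\sum\xi_x(v_x-e_x)$ lie in a ball of radius $K^{3/2}+\sqrt{2\tau}$ and dimension at most $K/L^2$. That ball can be covered by $2^{O(K/L)}$ sets of diameter $\sqrt\tau$. Also, $\sum\xi_x$ takes at most $K+1$ values. So two distinct such vectors $\xi,\xi'$ fall in the same set and have the same coordinate sum. Then $g=(\xi-\xi')/2$ is nonzero, has entries in $\{0,\pm1\}$, sums to zero, and satisfies
$$\Bigl\|\sum_xg_xv_x\Bigr\|^2\le4\tau.$$

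Let $\mathcal X_1$ have $N$ rows from $A$, with at least $\lfloor N/K\rfloor\ge1$ copies of each word. Its output density is at least $p_\rho/2$. Adding $g$ to its multiplicities gives a distinct source $\mathcal X_2$. The CI is at most the relative entropy, which is at most the $\chi^2$ divergence. Therefore
$$\mathcal C(P_{\mathcal X_1},P_{\mathcal X_2})\le\frac2{N^2}\Bigl\|\sum_xg_xv_x\Bigr\|^2\le\frac{8\tau}{N^2}.\qquad∎$$
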